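\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\LP}{\mathtt{LP}}
\newcommand{\Rew}{\mathtt{REW}}
\newcommand{\Reg}{\mathtt{REG}^*}
\newcommand{\RCB}{\ensuremath{\mathtt{RCB}}}
\newcommand{\Alg}{\ensuremath{\mathtt{InfoPacing}}}
\newcommand{\Null}{\mathtt{null}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Resourceful Contextual Bandits: How Hopeless is a Small Budget?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contextual bandits with resource constraints have low regret when the budget is large, and are known to be hopeless when it is small. We ask what fraction of the optimal reward a given budget can secure. For large policy sets and scarce resources, we find the answer in closed form whenever the optimal reward is at most the budget. For example, with $K$ actions, $T$ rounds, $N$ policies, and optimal reward equal to the budget $B$, the fraction $\rho$ solves $(1+\rho)\ln\frac{(1+\rho)^2}{4\rho}=KT\ln N/B^2$. For $B\gg\sqrt{KT\ln N}$ this gives minimax regret $(1+o(1))\sqrt{2KT\ln N}$. When the optimal reward is much larger than the budget, we prove a sharp threshold instead.
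\end{abstract}

\section{Introduction}

In \emph{resourceful contextual bandits} (\RCB), an algorithm repeatedly sees a context, picks an action, earns a reward and pays for it out of limited resources. \citet{BLS14} introduced the problem and proved two results about it. With $K$ actions, $T$ rounds, $N$ policies and budget $B$, regret is about $(1+\OPT/B)\sqrt{KT\ln N}$. On the other hand, if $\OPT\le B\le\sqrt{KT}/2$, then regret $\Omega(\OPT)$ cannot be avoided, and they call this regime essentially hopeless.

Yet regret $\Omega(\OPT)$ may mean losing one percent of the reward, or all of it. Suppose the budget is $\sqrt{KT\ln N}$, or half of that, or ten times that. What fraction of the optimum can be guaranteed? Does it fade gradually as the budget shrinks, or collapse at some point? Bounds that hold up to constant factors cannot tell, because here the constants are the whole answer. We compute this fraction.

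\xhdr{Our model.}
We use the model of \citet{BLS14}, recalled in Section~\ref{sec:prelims}. There are $K$ actions besides the null action, $d$ resources including time, and at most $N\ge2$ policies. Let $\Reg(V)$ be the minimax regret over all policy sets and outcome distributions with $\OPT\le V$. The choice $V=B$ gives the class $\OPT\le B$ of their lower bound.

The answer is expressed through the function
\begin{equation}\label{eq:Psi}
\Psi(R)=(B+R)\left[V\ln\frac VR-(V+B)\ln\frac{V+B}{R+B}\right],\qquad 0<R\le V,
\end{equation}
which decreases from $\infty$ to $0$. From now on, $R$ is the solution of
\[
\Psi(R)=KT\ln N,\qquad\text{and}\qquad \rho=\frac RV,\qquad \theta=\frac{KT\ln N}{BV}.
\]
Asymptotic statements refer to the \emph{scarce limit}: any sequence of parameters such that
\begin{equation}\label{eq:limit}
\frac{B+V}{T}\to0\qquad\text{and}\qquad \frac{\min(B,\,V,\,\ln N)}{\ln(dKT)}\to\infty .
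\end{equation}

\xhdr{Discussion of the model.}
The limit~\eqref{eq:limit} puts no restriction on $\theta$, and $K$ and $d$ may be fixed or growing. It does require superpolynomially many policies. Some such condition is needed: if there are very few policies, one can treat them as arms and have low regret with much smaller budgets \citep{BKS18}.

\xhdr{Our contributions: the exact curve.}

\begin{theorem}\label{thm:main}
In the scarce limit, if $V\le B$ then $\Reg(V)=(1+o(1))\,(V-R)$.
\end{theorem}

So $\rho$ is the fraction that can be secured when $\OPT\approx V$. It does not depend on the number of resources. For $V=B$, the equation for $\rho$ reads
\[
(1+\rho)\,\ln\frac{(1+\rho)^2}{4\rho}=\frac{KT\ln N}{B^2},
\]
and the following budgets are necessary and sufficient.
\begin{center}
\begin{tabular}{l|ccccc}
fraction $\rho$ & $1\%$ & $10\%$ & $50\%$ & $90\%$ & $99\%$\\\hline
$B/\sqrt{KT\ln N}$ & $0.55$ & $0.91$ & $2.38$ & $13.8$ & $141$
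\end{tabular}
\end{center}
For $V\ll B$ the equation becomes $\rho-1-\ln\rho=\theta$. In the low-regret regime $\theta\to0$, the theorem gives the leading constant:
\[
\Reg(V)=(1+o(1))\sqrt{2\,KT\,(V/B)\ln N}.
\]

\xhdr{Our contributions: main algorithm.}
The positive half of Theorem~\ref{thm:main} comes from a guarantee that needs no limit. Here $\Rew$ is the expected total reward.

\begin{theorem}\label{thm:alg}
Let $\delta=\sqrt{2\ln(dT)/B}+1/B$, and fix a set of at most $N$ policies.
\begin{itemize}
\item[(a)] For each $V\le B$, some algorithm achieves, on every instance,
\[
\Rew\ge(1-\delta)\min(\OPT,V)-\left(1+\tfrac BT\right)(V-R)-K\ln N-3 .
\]
\item[(b)] For each $\eps>0$, some algorithm achieves, on every instance,
\[
\Rew\ge\frac{1-\delta}{1+\eps}\,\OPT-\frac{KT\ln N}{\eps B}-3 .
\]
\end{itemize}
Neither algorithm needs to know the context distribution.
\end{theorem}

\emph{Computational issues.} The result is information-theoretic. We give an explicit algorithm for each prior, and obtain the worst-case algorithm as a solution of a finite zero-sum game. We do not claim that it can be computed efficiently.

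\xhdr{Our contributions: lower bound.}
The negative half holds for every ratio $V/B$.

\begin{theorem}\label{thm:LB}
In the scarce limit, $\Reg(V)\ge(1-o(1))\,(V-R)$. This holds even with a known context distribution and one resource besides time.
\end{theorem}

\xhdr{Our contributions: a sharp threshold.}
For $V\le B$, every finite $\theta$ leaves a positive fraction of the optimum. For $V\gg B$, the fraction drops to zero at $\theta=1$.

\begin{theorem}\label{thm:threshold}
In the scarce limit, $\Reg(V)\le(1+o(1))(2\sqrt\theta-\theta)\,V$ whenever $\theta<1$. If moreover $V/B\to\infty$ and $\theta\to\theta_0\in[0,\infty]$, with no other restriction on $\theta$, then $\Reg(V)/V\to1$ if and only if $\theta_0\ge1$.
\end{theorem}

For $V>B$ we do not determine the whole curve. As $\theta\to0$, our two bounds differ there by a factor of $\sqrt2$.

\xhdr{Discussion: main challenges.}
Formula~\eqref{eq:Psi} has a simple origin. Suppose each play either \emph{wins} one unit of reward for free, or \emph{pays} one unit of budget for nothing. One planted policy wins at odds $V:B$, and all other plays win at odds $R:B$. An algorithm that does not find the planted policy makes about $B+R$ plays. Each agrees with this policy with probability $(V+B)/(KT)$, and together they reveal $\Psi(R)/(KT)$ nats about it. Our equation says that this just reaches $\ln N$.

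The harder task is to show that nothing is worse. An instance may have many resources, arbitrary correlations, and many kinds of contexts. Mixing different kinds would hurt the algorithm unless a certain planar region is convex. We reduce this convexity to an inequality between the two directions of the Kullback--Leibler divergence (Lemma~\ref{lm:kl}). The inequality applies when wins are no likelier than payments, and this is where $V\le B$ enters.

For the lower bound, Fano's inequality is too weak, since a constant probability of finding the planted policy would change the answer. We need this probability to vanish, although the algorithm can choose when to play and can aim its plays at promising policies.

\xhdr{Organization of the paper.}
Sections~\ref{sec:related} and~\ref{sec:prelims} cover prior work and preliminaries. The algorithm is in Section~\ref{sec:alg}. Section~\ref{sec:analysis} has the main steps of its analysis, and Section~\ref{sec:details} has the calculations. Section~\ref{sec:LB} proves the lower bound, and Section~\ref{sec:together} combines the two sides. Appendix~\ref{app:minimax} contains a routine minimax argument.

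\section{Related work}\label{sec:related}

\RCB{} combines bandits with knapsacks \citep{BKS18} and contextual bandits with policy sets \citep{ACFS02}. The closest work to ours is \citet{BLS14} and its sequel by \citet{ADL16}. The latter gives an oracle-efficient algorithm with regret $O(1+\OPT/B)\sqrt{KT\ln(dTN)}$. This bound says nothing unless $B$ exceeds a large multiple of $\sqrt{KT\ln(dTN)}$. Theorem~\ref{thm:alg}(b) with $\eps=\sqrt{KT\ln N}/B$ recovers it in expectation, without the computational guarantee. \citet{ISSS22} treat policy sets by a primal-dual method. Much of the later work assumes a model for the outcomes \citep{HZWXZ23,SSF23,CGLS23,SS26}. We know of no earlier result for \RCB{} that identifies a leading constant, or the attainable fraction of the optimum when regret is linear.

Without resources, the exact constant is classical under full information \citep{CFHHSW97}. Under bandit feedback, \citet{CIM25} match the upper bound of \citet{Kale14} up to a constant factor, using an adaptive adversary. They build on \citet{Ito24}, and our hard instance borrows from these works the idea of one good expert hidden among experts with random advice. Bounds that scale with a small optimal reward or loss appear in \citet{ACFS02} and \citet{ABL18}.

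Charging regret to the information gained about the optimum is due to \citet{RVR16,RVR18}; see \citet{HLQ22} for contexts and \citet{BS20} for small losses. Turning such Bayesian bounds into worst-case ones follows \citet{BDKP15} and \citet{LS19}. We use an additive trade-off between reward and information, as in \citet{XZ23}. In the lower bound, moments of order slightly above one play the same role as in the strong converse of \citet{Arimoto73}. What we add is the exact solution of the one-round trade-off under budgets, and a matching converse.

\section{Problem formulation and preliminaries}\label{sec:prelims}

The action set is $A=\{\Null\}\cup[K]$. In each of $T$ rounds, a context $x$ and an outcome $o_a=(r_a,c_a)\in[0,1]\times[0,1]^{d-1}$ for each action $a$ are drawn from a distribution $D$, independently of other rounds. The null action has outcome $0$. The algorithm sees $x$, chooses $a$, and sees $o_a$. Each of the $d-1$ resources other than time has budget $B\le T$. The process ends in the first round in which some budget is exceeded, and the reward of that round is lost. Let $\sigma$ be this round, or $T$ if there is none.

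A policy maps contexts to actions. The policy set $\Pi$ is known and includes the policy that always plays $\Null$. The benchmark knows $D$ and picks a policy from $\Pi$ before each round. Its expected total reward is $\OPT$, and regret is $\OPT-\Rew$.

\xhdr{Notation.}
Let $b=B/T$ and $\delta_0=\sqrt{2\ln(dT)/B}$. We write $\kl(s\|p)$ for the divergence between Bernoulli distributions, and $g_+,g_-\ge0$ for the positive and negative parts of $g$.

\subsection{Linear approximation and the benchmark}

For a distribution $P$ over $\Pi$, let $r(P)$ and $c_i(P)$ be its expected per-round reward and consumption. Define $\LP=\max\{T\,r(P):\ c_i(P)\le b\text{ for all }i\}$.

\begin{lemma}\label{lm:LP}
$\LP\ge\frac{B}{B+1}\,\OPT$.
\end{lemma}
\begin{proof}
Let $T\,P(\pi)$ be the expected number of rounds $t\le\sigma$ in which the benchmark uses $\pi$, and put the remaining mass on the null policy. Then $T\,r(P)\ge\OPT$ and $T\,c_i(P)\le B+1$. Now mix $P$ with the null policy in proportion $B:1$.
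\end{proof}

\begin{lemma}\label{lm:pacing}
Suppose that in each round the expected consumption of each resource, given the history, is at most $b$. Then $\Pr[\sigma<(1-\delta_0)T]\le1/T$.
\end{lemma}
\begin{proof}
Assume $\delta_0<1$. Let $C$ be the consumption of one resource in the first $\lfloor(1-\delta_0)T\rfloor$ rounds. For $s>0$ we have $\E\,e^{sC}\le\exp((e^s-1)(1-\delta_0)B)$. Taking $e^s=1/(1-\delta_0)$ gives $\Pr[C>B]\le e^{B(\delta_0+\ln(1-\delta_0))}\le e^{-B\delta_0^2/2}=1/(dT)$. Take a union bound over resources.
\end{proof}

\subsection{The curve}

Regard $R$ as a variable for a moment, and let $f(R)$ be the bracket in~\eqref{eq:Psi}. Then
\begin{equation}\label{eq:f}
f(R)=(V+B)\,\kl\Big(\tfrac{V}{V+B}\Big\|\tfrac{R}{R+B}\Big)=\int_R^V\frac{B\,(V-z)}{z\,(z+B)}\,dz .
\end{equation}
For $R<V$ we have $f(R)\le(V-R)\ln(1+B/R)$, so
\begin{equation}\label{eq:Psi'}
\Psi'(R)=f(R)-\frac{B(V-R)}{R}<0,\qquad
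\Psi''(R)=\frac{BV}{R^2}-\frac{B(V-R)}{R(R+B)}>0 .
\end{equation}
Thus $\Psi$ is decreasing and convex. With $Z=V/B$, rescaling the integral gives
\begin{equation}\label{eq:integral}
\frac{\Psi(\rho V)}{BV}=\int_\rho^1\frac{1-z}{z}\cdot\frac{1+Z\rho}{1+Zz}\,dz .
\end{equation}
The last factor lies in $[\rho/z,1]$. Therefore, for all $\rho\in(0,1]$,
\begin{equation}\label{eq:sandwich}
\frac{(1-\rho)^2}{2}\le1-\rho+\rho\ln\rho\le\frac{\Psi(\rho V)}{BV}\le\rho-1-\ln\rho\le\frac{(1-\rho)^2}{2\rho}.
\end{equation}
At our solution the middle term equals $\theta$. In particular $1-\rho\sim\sqrt{2\theta}$ as $\theta\to0$.

\begin{lemma}\label{lm:errors}
We have $V-R\ge V\min(\frac12,\sqrt\theta)$. In the scarce limit, $\delta V+1=o\big(V\min(1,\sqrt\theta)\big)$.
\end{lemma}
\begin{proof}
If $\rho\ge\frac12$ then $\theta\le(1-\rho)^2$ by~\eqref{eq:sandwich}. For the second claim, note that $\delta\le2\delta_0\to0$ and $\delta_0^2/\theta=2V\ln(dT)/(KT\ln N)\to0$. Also $V\to\infty$ and $V^2\theta\ge V\ln N\to\infty$.
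\end{proof}

\section{The algorithm: \Alg}\label{sec:alg}

Call a prior \emph{finite} if it is supported on finitely many distributions $D$, each with finite support. It is enough to design an algorithm for each such prior, by the next lemma (proved in Appendix~\ref{app:minimax}).

\begin{lemma}\label{lm:minimax}
Fix $\Pi$, and let $F$ be nondecreasing and $1$-Lipschitz. Suppose that for each finite prior some algorithm has $\E[\Rew]\ge\E[F(\LP)]$, with expectations over the prior. Then a single algorithm has $\Rew\ge F(\LP)-1$ on every instance.
\end{lemma}

Fix a finite prior. Give each $D$ a target $V_D$, equal to $\min(\LP,V)$ for Theorem~\ref{thm:alg}(a) and to $\LP$ for Theorem~\ref{thm:alg}(b). Choose a distribution $P_D$ over $\Pi$ with $T\,r(P_D)=V_D$ and $c_i(P_D)\le b$ for all $i$. Imagine that after $D$ is drawn, a single \emph{reference policy} $\pi^*\sim P_D$ is drawn and kept secret. The algorithm values information about $\pi^*$ at $1/\eta$ units of reward per nat, where $\eta>0$ is a parameter.

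\xhdr{Overview of the algorithm.}
In round $t$, all probabilities are conditional on the history so far.
\begin{enumerate}
\item \emph{Measure information.} For a context $x$ and an action $a\in[K]$, let $q_{x,a}=\Pr[\pi^*(x)=a\mid x]$. Let $\bar\nu_{x,a}$ be the law of $o_a$ given $x$, and let $\nu_{x,a}$ be its law given $x$ and $\pi^*(x)=a$. Put
\[
J_t(x,a)=q_{x,a}\,\KL(\nu_{x,a}\|\bar\nu_{x,a}),
\]
with $J_t=0$ if $q_{x,a}=0$ or $a=\Null$.
\item \emph{Pace the budgets.} Among randomized rules $x\mapsto a$ with expected consumption at most $b$ of each resource, find one that maximizes $\E[r_a+J_t(x,a)/\eta]$. This is a finite linear program. Call its value $U_t$.
\item \emph{Play.} Observe $x_t$ and draw $a_t$ from this rule.
\end{enumerate}

\xhdr{Some details.}
For Theorem~\ref{thm:alg}(b) we take $\eta=\eps b/K$. For Theorem~\ref{thm:alg}(a) we use the \emph{tuned} parameters
\begin{equation}\label{eq:tuned}
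\eta=-\frac{\Psi'(R)}{KT},\qquad \lambda=\frac1B\Big(R+\frac{\ln N}{\eta}\Big).
\end{equation}
The tangent to $\Psi$ at $R$ vanishes at $\lambda B$. Since $\Psi$ is convex and $\Psi(V)=0$, we get $\lambda B\le V$, and so $0<\lambda\le1$.

\section{Regret analysis: proof of Theorem~\ref{thm:alg}}\label{sec:analysis}

We first consider an action that either wins $1$ or pays $m>0$, and wins with probability $p$. Let $w$ be the probability that the reference policy takes this action and wins, and $y$ the probability that it takes the action and pays. Call the pair $w,y\ge0$ \emph{$m$-hidden} if, for some $p\in[0,1]$,
\begin{equation}\label{eq:hidden}
\eta\,\big(p-m(1-p)\big)+(w+y)\,\kl\Big(\frac{w}{w+y}\Big\|\,p\Big)\le0 ,
\end{equation}
where the second term is $0$ if $w+y=0$. That is, the action is not worth playing even when information is counted. The next two lemmas bound the profit that such an action can bring to the reference policy. They are proved in Section~\ref{sec:details}.

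\begin{lemma}\label{lm:crude}
Every $m$-hidden pair satisfies $w-my\le\eta m$.
\end{lemma}

\begin{lemma}\label{lm:tangent}
Let $V\le B$ and use the tuned parameters. There are $\alpha,\beta\ge0$ with $K\alpha+\beta b=V/T-\lambda b$, such that every $\lambda$-hidden pair satisfies $w-\lambda y\le\alpha+\beta y$.
\end{lemma}

General outcomes reduce to wins and payments.

\begin{lemma}\label{lm:round}
Let $\nu,\bar\nu$ be distributions on a finite set, and let $g$ be a function on this set with values in $[-m,1]$. Suppose $q>0$ and $\eta\,\E_{\bar\nu}[g]+q\,\KL(\nu\|\bar\nu)\le0$. Then the pair $w=q\,\E_\nu[g_+]$, $y=q\,\E_\nu[g_-]/m$ is $m$-hidden.
\end{lemma}
\begin{proof}
Assume $w+y>0$. Label an outcome ``win'' with probability $g_+$, ``pay'' with probability $g_-/m$, and ``blank'' otherwise. Under $\bar\nu$, let $z$ be the probability of a non-blank label. It is positive because the divergence is finite. Let $p$ be the probability under $\bar\nu$ of a win, given a non-blank label. Then $\E_{\bar\nu}[g]=z\,(p-m(1-p))$. By data processing and the chain rule, $q\,\KL(\nu\|\bar\nu)\ge(w+y)\,\kl(\frac{w}{w+y}\|p)$. So \eqref{eq:hidden} holds with its first term multiplied by $z$. That term is then nonpositive, so the inequality survives when $z$ is replaced by $1$.
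\end{proof}

The core of the proof is a bound for one round. Let $v_t$ be the posterior mean of $V_D/T$ before round $t$.

\begin{lemma}\label{lm:round-value}
For every $\eta>0$ we have $U_t\ge v_t/(1+K\eta/b)$. In the setting of Theorem~\ref{thm:alg}(a), with the tuned parameters,
\[
U_t\ge v_t-(V/T-\lambda b)-K\eta\lambda b .
\]
\end{lemma}
\begin{proof}
Condition on the history. Given $D$, the reference policy, the history and the sample of round $t$ are independent. Hence the action $\pi^*(x)$ has expected reward $v_t$, and expected consumption at most $b$ of each resource.

By linear programming duality, there are prices $\mu_i\ge0$ with sum $\mu$, and a function $u(x)\ge0$, such that $U_t=\mu b+\E[u(x)]$ and
\[
\eta\,\E_{\bar\nu_{x,a}}[g_x]+J_t(x,a)\le0\quad\text{for all $x$ and $a\in[K]$,}\qquad\text{where }\ g_x(r,c)=r-\sum_i\mu_ic_i-u(x).
\]
The function $g_x$ has values in $[-m(x),1]$, where $m(x)=\mu+u(x)$. Put $e_{x,a}=q_{x,a}\,\E_{\nu_{x,a}}[g_x]$. Summing over $a$ evaluates $g_x$ at the action $\pi^*(x)$ whenever that action is not null. Therefore
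\begin{equation}\label{eq:excess}
\E\sum_{a\in[K]}e_{x,a}\ \ge\ v_t-\mu b-\E[u(x)]=v_t-U_t .
\end{equation}
Lemmas~\ref{lm:round} and~\ref{lm:crude} give $e_{x,a}\le\eta\,m(x)$; if $m(x)=0$, apply them with $m\downarrow0$. Since $b\le1$, we get $v_t-U_t\le K\eta\,(\mu+\E[u(x)])\le K\eta\,U_t/b$. This is the first claim.

For the second claim we may assume $U_t<\lambda b$, because $v_t\le V/T$. Then $\mu<\lambda$ and $\E[u(x)]<(\lambda-\mu)b$. Call $x$ \emph{bad} if $m(x)>\lambda$. By Markov's inequality, $x$ is bad with probability at most $b$. So the bad contexts contribute at most
\[
K\eta\,\E\big[m(x)\,\ind\{x\text{ is bad}\}\big]\le K\eta\,(\mu b+\E[u(x)])\le K\eta\lambda b
\]
to the left side of~\eqref{eq:excess}.

For the other contexts, apply Lemma~\ref{lm:round} with $m=\lambda$, and then Lemma~\ref{lm:tangent}. As $(g_x)_-\le\sum_i\mu_ic_i+u(x)$, we obtain
\[
e_{x,a}\le\alpha+\frac{\beta}{\lambda}\,q_{x,a}\,\E_{\nu_{x,a}}\Big[\sum_i\mu_ic_i+u(x)\Big].
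\]
The right side is nonnegative for every $x$, bad or not. So these contexts contribute at most $K\alpha+\beta U_t/\lambda\le K\alpha+\beta b=V/T-\lambda b$. Substitute both contributions into~\eqref{eq:excess}.
\end{proof}

\xhdr{Summing over rounds.}
For the analysis, let the algorithm continue for all $T$ rounds, and let $H_t$ be the history through round $t$. Given $H_{t-1}$ and $x$, the quantity $J_t(x,a)$ is one of the nonnegative terms of the mutual information between $\pi^*(x)$ and $o_a$. So it is at most the mutual information between $\pi^*$ and $o_a$. The action $a_t$ depends only on $H_{t-1}$, $x_t$ and fresh randomness. Writing $o_t$ for the observed outcome, the chain rule gives
\[
\sum_t\E[J_t(x_t,a_t)]\le\sum_tI(\pi^*;o_t\mid H_{t-1},x_t,a_t)\le I(\pi^*;H_T)\le\ln N .
\]
The event $\{t\le\sigma\}$ is determined by $H_{t-1}$, and at most one unit of reward is lost in round $\sigma$. Hence
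\begin{equation}\label{eq:sum}
\E[\Rew]\ge\E\Big[\sum_{t\le\sigma}U_t\Big]-\frac{\ln N}{\eta}-1 .
\end{equation}
We may assume $\delta<1$, as otherwise the theorem is trivial. Apply Lemma~\ref{lm:pacing} under the joint law of $D$ and the run. Since $V_D\le T$,
\begin{equation}\label{eq:sum-v}
\E\Big[\sum_{t\le\sigma}v_t\Big]=\E[V_D\,\sigma/T]\ge(1-\delta_0)\,\E[V_D]-1 .
\end{equation}

For part (a), combine \eqref{eq:sum} and \eqref{eq:sum-v} with the second claim of Lemma~\ref{lm:round-value}, recalling that $\lambda B\le V$:
\[
\E[\Rew]\ge(1-\delta_0)\,\E[V_D]-\Big(V-\lambda B+\frac{\ln N}{\eta}\Big)-K\eta\lambda B-2 .
\]
By~\eqref{eq:tuned}, the large parenthesis equals $V-R$, and $K\eta\lambda B=K\eta R+K\ln N$. By~\eqref{eq:Psi'}, $K\eta R\le\frac BT(V-R)$.

For part (b), the first claim of Lemma~\ref{lm:round-value} with $\eta=\eps b/K$ gives
\[
\E[\Rew]\ge\frac{1-\delta_0}{1+\eps}\,\E[\LP]-\frac{KT\ln N}{\eps B}-2 .
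\]
In both parts, Lemma~\ref{lm:minimax} removes the prior and Lemma~\ref{lm:LP} replaces $\LP$ by $\OPT$. This proves Theorem~\ref{thm:alg}.

\section{Regret analysis: remaining details for the proof of Theorem~\ref{thm:alg}}\label{sec:details}

Throughout this section, $q=w+y$ and $s=w/q$.

\subsection{Proof of Lemma~\ref{lm:crude}}

Assume $w>my$. Put $z_1=s-m(1-s)>0$ and $z_0=m(1-p)-p$. Then $w-my=qz_1$, and \eqref{eq:hidden} says that $q\,\kl(s\|p)\le\eta z_0$. So $z_0\ge0$, which forces $p<s$ and $\kl(s\|p)>0$. Let $h=\sqrt{sp}+\sqrt{(1-s)(1-p)}$. By the AM--GM inequality,
\begin{align*}
z_0z_1&=m\,[s(1-p)+(1-s)p]-sp-m^2(1-s)(1-p)\\
&\le m\Big(\sqrt{s(1-p)}-\sqrt{(1-s)p}\Big)^2=m\,(1-h^2).
\end{align*}
By Jensen's inequality, $\kl(s\|p)\ge-\ln h^2\ge1-h^2$. Therefore $qz_1\le\eta z_0z_1/\kl(s\|p)\le\eta m$. \qed

\subsection{An inequality between two divergences}

\begin{lemma}\label{lm:kl}
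Let $0<p\le\frac12$ and $p<s<1$, and put $\chi=\frac{(s-p)^2}{s(1-s)}$. Then $\kl(p\|s)\le\sqrt{1+\chi}\;\kl(s\|p)$.
\end{lemma}
\begin{proof}
Start from the formulas
\[
\kl(p\|s)=\int_p^s\frac{u-p}{u(1-u)}\,du,\qquad \kl(s\|p)=\int_p^s\frac{s-u}{u(1-u)}\,du .
\]
Substitute $u=p+z(s-p)$, and let $c=(1-2p)/(s-p)\ge0$. Since $u(1-u)=s(1-s)+(s-u)(s+u-1)$,
\[
\frac{s(1-s)}{u(1-u)}=\omega_c(z):=\frac{1}{1+\chi(1-z^2)-c\,\chi(1-z)} .
\]
Thus $\kl(p\|s)/\kl(s\|p)=M_c/(1-M_c)$, where $M_c$ is the mean of the density on $[0,1]$ proportional to $\omega_c$. The ratio
\[
\frac{\omega_0(z)}{\omega_c(z)}=1-\frac{c\,\chi}{\frac1{1-z}+\chi(1+z)}
\]
is positive and nondecreasing in $z$. Hence $M_c\le M_0$.

Define $x>0$ by $\cosh^2x=1+\chi$. Then $\omega_0$ is proportional to $1/(1-z^2\tanh^2x)$, and integration gives $M_0=\ln(\cosh x)/(x\tanh x)$. With $t=\tanh(x/2)$,
\[
\ln\cosh x=2\,\mathrm{artanh}(t^2)\le2t\,\mathrm{artanh}(t)=x\tanh(x/2).
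\]
So $M_0\le\tanh(x/2)/\tanh x=\cosh x/(1+\cosh x)$. It follows that $M_c/(1-M_c)\le\cosh x$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:tangent}}

We show that the $\lambda$-hidden pairs lie under a concave curve, and then take a tangent. For $w,y>0$, the left side of~\eqref{eq:hidden} is
\[
G(w,y,p)=\eta\,\big((1+\lambda)p-\lambda\big)+w\ln\frac{w}{qp}+y\ln\frac{y}{q(1-p)} .
\]
We have $G_{pp}>0$, and $G\to\infty$ as $p\to0$ or $p\to1$. So $G$ has a unique minimizer $p=p(w,y)$, which is smooth in $(w,y)$. Let $H(w,y)$ be the minimum. The pair is $\lambda$-hidden if and only if $H(w,y)\le0$. The minimizer solves
\begin{equation}\label{eq:FOC}
\eta(1+\lambda)=\frac wp-\frac{y}{1-p}=\frac{q\,(s-p)}{p(1-p)},
\end{equation}
so $p<s$. By the envelope theorem, $H_w=\ell_1$ and $H_y=-\ell_2$, where
\[
\ell_1=\ln\frac sp>0,\qquad \ell_2=\ln\frac{1-p}{1-s}>0 .
\]

\xhdr{The boundary.}
Fix $y>0$. The function $H$ is strictly increasing in $w$. It is negative at $w=\lambda y$, because there $G(w,y,s)=0$ and $s$ is not the minimizer. It is positive for large $w$, by Lemma~\ref{lm:crude}. So it has a unique root $W(y)>\lambda y$, and the pair is $\lambda$-hidden exactly when $w\le W(y)$. By the implicit function theorem, $W$ is smooth and $W'=\ell_2/\ell_1$. At a root the first term of $G$ is negative, so
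\[
p<\frac{\lambda}{1+\lambda}\le\frac12 .
\]

\xhdr{Concavity.}
Let $\xi=(\ell_2,\ell_1)$. Differentiating $H(W(y),y)=0$ twice gives $\ell_1^3\,W''=-\xi^\top(\nabla^2H)\,\xi$. With $\nabla$ acting on $(w,y)$, we have
\[
\xi^\top(\nabla^2H)\,\xi=\xi^\top(\nabla^2G)\,\xi-(\xi\cdot\nabla G_p)^2/G_{pp}.
\]
Use $\kl(s\|p)=s\ell_1-(1-s)\ell_2$ and $\kl(p\|s)=(1-p)\ell_2-p\ell_1$ to compute the three pieces:
\begin{align*}
\xi^\top(\nabla^2G)\,\xi&=\frac{\ell_2^2}{w}+\frac{\ell_1^2}{y}-\frac{(\ell_1+\ell_2)^2}{q}=\frac{\kl(s\|p)^2}{q\,s(1-s)},\\
\xi\cdot\nabla G_p&=-\frac{\ell_2}{p}+\frac{\ell_1}{1-p}=-\frac{\kl(p\|s)}{p(1-p)},\\
G_{pp}&=\frac{w}{p^2}+\frac{y}{(1-p)^2}=q\,\frac{s(1-s)+(s-p)^2}{p^2(1-p)^2}.
\end{align*}
Therefore
\[
q\,s(1-s)\;\xi^\top(\nabla^2H)\,\xi=\kl(s\|p)^2-\frac{\kl(p\|s)^2}{1+\chi}\ \ge\ 0
\]
by Lemma~\ref{lm:kl}. So $W$ is concave on $(0,\infty)$.

\xhdr{The tangent.}
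Let $w_0=V/(KT)$, $y_0=B/(KT)$ and $p_0=R/(R+B)$. By \eqref{eq:tuned} and \eqref{eq:Psi'},
\[
\eta(1+\lambda)=\frac{\Psi(R)-(B+R)\Psi'(R)}{KTB}=\frac{(B+R)(V-R)}{KTR}=\frac{w_0}{p_0}-\frac{y_0}{1-p_0}.
\]
So $p_0$ solves~\eqref{eq:FOC} at $(w_0,y_0)$. By \eqref{eq:f} and \eqref{eq:tuned},
\[
(R+B)\,G(w_0,y_0,p_0)=\eta\,(R-\lambda B)+\Psi(R)/(KT)=0 .
\]
Hence $W(y_0)=w_0$. Let $\alpha+\beta y$ be the tangent to $W(y)-\lambda y$ at $y_0$. It lies above this function, which is positive on all of $(0,\infty)$. So $\alpha,\beta\ge0$. Also $K\alpha+\beta b=K(w_0-\lambda y_0)=V/T-\lambda b$.

This proves the lemma for $w,y>0$, and the case $w=0$ is trivial. If $(w,0)$ is hidden and $w>0$, then its witness $p$ lies in $(0,1)$, and \eqref{eq:hidden} is strict for $(w',0)$ whenever $0<w'<w$. So $(w',y)$ is hidden for all small $y>0$. Let $y\to0$ and then $w'\to w$. \qed

\section{Lower bound: proof of Theorem~\ref{thm:LB}}\label{sec:LB}

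Fix $\eps\in(0,1)$ and put $R'=R+\eps(V-R)$. Then $R'\ge\eps V$, and $\Psi(R')\le(1-\eps)KT\ln N$ by convexity. Set
\[
n=N-1,\qquad q=\frac{V+B}{KT},\qquad p_1=\frac{V}{V+B},\qquad p_0=\frac{R'}{R'+B}.
\]

\xhdr{The instances.}
A context is a vector $x\in A^n$ with independent coordinates. Each coordinate equals each $a\in[K]$ with probability $q$, and is null otherwise. The non-null policies are $\pi_j(x)=x_j$, for $j\in[n]$. There is one resource besides time. A non-null action either \emph{wins}, with outcome $(1,0)$, or \emph{pays}, with outcome $(0,1)$. In instance $j\in[n]$, action $a$ wins with probability $p_1$ if $a=x_j$, and with probability $p_0$ otherwise. In instance $0$ the probability is always $p_0$. We write $\Pr_j$ and $\E_j$ for instance $j$.

In instance $j\ge1$, no policy earns more than $Kqp_1=V/T$ per round in expectation. The policy $\pi_j$ earns exactly this, and consumes $b$. By Lemma~\ref{lm:pacing},
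\begin{equation}\label{eq:OPT}
(1-\delta_0)V-2\le\OPT\le V .
\end{equation}

Fix an algorithm, and let it play $\Null$ after it stops. If $C_t$ is the number of payments through round $t$, then $C_T\le B+1$. Say that round $t$ \emph{agrees} with $j$ if $a_t=x_{t,j}\ne\Null$. The likelihood ratio $L_j(t)$ of instance $j$ to instance $0$ changes only in such rounds. There it is multiplied by a factor $\varphi$, equal to $\varphi_+=p_1/p_0\le1/\eps$ on a win and to $\varphi_-=(1-p_1)/(1-p_0)<1$ on a payment.

Choose a constant $\gamma\in(0,\frac13)$, depending only on $\eps$, such that
\begin{equation}\label{eq:gamma}
\frac{e^\gamma-1}{\gamma}\,(1+\gamma)\,\eps^{-\gamma}\,(1-\eps)<1-3\gamma .
\end{equation}
Let $q'=q(e^\gamma-1)/\gamma$ and $\Lambda=n^{1-2\gamma}$. Let $\tau_j$ be the first $t$ with $L_j(t)>\Lambda$. Call $j$ \emph{concealed} in round $t$ if $\tau_j\ge t$. Constants in $O(\cdot)$ may depend on $\eps$.

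The first lemma says that when weight is spread over many policies, no action collects much more than a $q$ fraction of it.

\begin{lemma}\label{lm:spread}
For fixed $z_1,\dots,z_n\in[0,\bar z]$ and a random context $x$,
\[
\E\,\max_{a\in[K]}\Big(\sum_{j:\,x_j=a}z_j-q'\sum_jz_j\Big)_+\le K\bar z/\gamma .
\]
\end{lemma}
\begin{proof}
Let $X_a$ be the expression in parentheses. By convexity, $\E\,e^{\gamma z_j\ind\{x_j=a\}/\bar z}\le e^{\gamma q'z_j/\bar z}$. By independence, $\E\,e^{\gamma X_a/\bar z}\le1$. Since $u_+\le e^u$, this gives $\E(X_a)_+\le\bar z/\gamma$. Sum over $a$.
\end{proof}

\begin{lemma}\label{lm:conceal}
$\frac1n\sum_j\Pr_j[\tau_j\le T]=o(1/T)$.
\end{lemma}
\begin{proof}
Let $k=\kl(p_1\|p_0)$ and $\kappa=p_0\varphi_+^{1+\gamma}+(1-p_0)\varphi_-^{1+\gamma}-1>0$. Comparing second derivatives shows that
\[
\varphi^{1+\gamma}-1-(1+\gamma)(\varphi-1)\le\gamma(1+\gamma)\,\eps^{-\gamma}\,(\varphi\ln\varphi-\varphi+1)\qquad\text{for }0<\varphi\le1/\eps .
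\]
Taking expectations in instance $0$ gives $\kappa\le\gamma(1+\gamma)\eps^{-\gamma}k$. Also $\kappa\le\eps^{-\gamma}$. By~\eqref{eq:f},
\[
\frac{Bqk}{1-p_0}=\frac{\Psi(R')}{KT}.
\]
This is at most $(1-\eps)\ln N$. By~\eqref{eq:sandwich}, it is also at most $BV/(2\eps KT)=o(B)$.

Put $\omega=q'\kappa/(1-q')$, so that $\omega=q'(\kappa+\omega)$. The last bound shows that $\omega/(1-p_0)\to0$. So we can define $\zeta>0$ by $(1-p_0)e^{-\zeta}=1-p_0-\omega$, and then $\zeta=(1+o(1))\,q'\kappa/(1-p_0)$. By~\eqref{eq:gamma}, eventually
\begin{equation}\label{eq:zeta}
\zeta\,(B+1)\le\gamma(1-3\gamma)\ln n .
\end{equation}

Consider, in instance $0$, the potential
\[
Y_t=e^{-\zeta C_t}S_t,\qquad\text{where }\ S_t=\sum_jL_j(\min(t,\tau_j))^{1+\gamma}.
\]
A null action leaves it unchanged. Suppose $a_t\neq\Null$. Let $X$ be the sum of $L_j(t-1)^{1+\gamma}$ over the concealed $j$ with which round $t$ agrees. Given the past, $x_t$ and $a_t$, the expectation of $e^{\zeta C_{t-1}}Y_t$ is
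\begin{align*}
&p_0\big(S_{t-1}+X(\varphi_+^{1+\gamma}-1)\big)+(1-p_0-\omega)\big(S_{t-1}+X(\varphi_-^{1+\gamma}-1)\big)\\
&\qquad\le(1-\omega)S_{t-1}+(\kappa+\omega)X\ =\ S_{t-1}+(\kappa+\omega)(X-q'S_{t-1}).
\end{align*}
The weights of the concealed indices are fixed before $x_t$ is drawn, and each is at most $\Lambda^{1+\gamma}$. So Lemma~\ref{lm:spread} gives $\E_0[Y_t-Y_{t-1}]\le O(K)\,\Lambda^{1+\gamma}$. Summing over $t$ and using $C_T\le B+1$,
\[
\E_0[S_T]\le e^{\zeta(B+1)}\big(n+O(KT)\,\Lambda^{1+\gamma}\big).
\]
By a change of measure,
\[
\Pr\nolimits_j[\tau_j\le T]=\E_0\big[L_j(\tau_j)\,\ind\{\tau_j\le T\}\big]\le\Lambda^{-\gamma}\,\E_0\big[L_j(\min(T,\tau_j))^{1+\gamma}\big].
\]
Average over $j$ and use~\eqref{eq:zeta}. The result is at most $n^{-\gamma^2}+O(KT)\,n^{-\gamma}$, which is $o(1/T)$ by~\eqref{eq:limit}.
\end{proof}

\begin{lemma}\label{lm:agree}
Let $A_j$ be the number of rounds that agree with $j$. Then $\frac1n\sum_j\E_j[A_j]=o(V+B)$.
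\end{lemma}
\begin{proof}
Rounds after $\tau_j$ contribute $o(1)$, by Lemma~\ref{lm:conceal}. Let $M$ be the number of non-null plays. By a change of measure and Lemma~\ref{lm:spread}, the remaining rounds contribute
\begin{align*}
\frac1n\sum_t\E_0\Big[\sum_{j\text{ concealed}}L_j(t-1)\,\ind\{t\text{ agrees with }j\}\Big]
&\le\frac{q'}n\sum_t\E_0\Big[\ind\{a_t\ne\Null\}\sum_jL_j(t-1)\Big]+\frac{KT\Lambda}{\gamma n}\\
&=\frac{q'}{n}\sum_j\E_j[M]+o(1).
\end{align*}
Each play pays with probability at least $1-p_1$. So $\E_j[M]\le(B+1)/(1-p_1)=O(V+B)$. Finally, $q'\to0$.
\end{proof}

To finish, track the number of wins minus $R'/B$ times the number of payments. In instance $j$, its expected change is $(V-R')/(V+B)$ in a round that agrees with $j$, and $0$ in any other round. By Lemma~\ref{lm:agree}, some instance $j$ has
\[
\Rew\le\frac{R'}{B}(B+1)+o(V-R)\le R'+\frac VB+o(V-R).
\]
By \eqref{eq:OPT} and Lemma~\ref{lm:errors}, regret on this instance is at least $(1-\eps-o(1))(V-R)$. All error terms are uniform over algorithms, and $\eps$ was arbitrary. This proves Theorem~\ref{thm:LB}.

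\section{The curve and the threshold (proof of Theorems~\ref{thm:main} and~\ref{thm:threshold})}\label{sec:together}

\xhdr{The curve.}
In view of Theorem~\ref{thm:LB}, only the upper bound in Theorem~\ref{thm:main} remains. Passing to subsequences, we may assume that $\theta$ is bounded or tends to infinity. If $\theta\to\infty$, then $\rho\to0$ by~\eqref{eq:sandwich}, and the trivial bound $\Reg(V)\le V$ suffices. If $\theta$ is bounded, Theorem~\ref{thm:alg}(a) gives
\[
\Reg(V)\le\left(1+\tfrac BT\right)(V-R)+\delta V+3+K\ln N .
\]
Here $K\ln N=\theta VB/T$. By Lemma~\ref{lm:errors}, the last three terms are $o(V-R)$. \qed

\xhdr{The threshold.}
For $\theta<1$, apply Theorem~\ref{thm:alg}(b) with $\eps=\sqrt\theta/(1-\sqrt\theta)$. By Lemma~\ref{lm:errors},
\[
\Reg(V)\le\Big(\frac{\eps}{1+\eps}+\frac\theta\eps\Big)V+\delta V+3=(1+o(1))(2\sqrt\theta-\theta)\,V .
\]
So if $\theta_0<1$, then $\Reg(V)/V$ stays bounded away from $1$.

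Now let $\theta_0\ge1$ and $V/B\to\infty$. If $\rho\to\rho_0>0$ along a subsequence, then \eqref{eq:integral} gives $\theta_0=1-\rho_0+\rho_0\ln\rho_0<1$, a contradiction. So $\rho\to0$, and Theorem~\ref{thm:LB} gives $\Reg(V)/V\to1$. \qed

\section{Conclusions and open questions}

When the optimal reward is at most the budget, the minimax regret of \RCB{} in the scarce limit is given by one equation, $\Psi(R)=KT\ln N$. It covers the hopeless regime, the low-regret regime, and the passage between them. Three questions remain.

First, what is the curve for $V>B$? The proof of Theorem~\ref{thm:alg}(a) uses $V\le B$ only to get $\lambda\le1$, and Lemma~\ref{lm:kl} fails when $\frac12<p<s$ and $s$ is close to $p$. As $\theta\to0$, we know only that the constant in front of $\sqrt{KT(V/B)\ln N}$ lies between $\sqrt2$ and $2$.

Second, our algorithm is tuned to $V$ and is not efficient. Can one algorithm attain the curve for all $V\le B$ at once? Can it do so while accessing $\Pi$ only through an optimization oracle?

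Third, the lower bound needs superpolynomially many policies. For polynomially many, we expect $\ln N$ to be replaced by a smaller quantity, since a short list of candidates can be tested one by one.

\begin{thebibliography}{99}\small
\bibitem[Agrawal et al.(2016)]{ADL16} S.~Agrawal, N.~R. Devanur, and L.~Li. An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives. \emph{COLT}, 2016.
\bibitem[Allen-Zhu et al.(2018)]{ABL18} Z.~Allen-Zhu, S.~Bubeck, and Y.~Li. Make the minority great again: First-order regret bound for contextual bandits. \emph{ICML}, 2018.
\bibitem[Arimoto(1973)]{Arimoto73} S.~Arimoto. On the converse to the coding theorem for discrete memoryless channels. \emph{IEEE Trans. Inf. Theory}, 19(3), 1973.
\bibitem[Auer et al.(2002)]{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1), 2002.
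\bibitem[Badanidiyuru et al.(2014)]{BLS14} A.~Badanidiyuru, J.~Langford, and A.~Slivkins. Resourceful contextual bandits. \emph{COLT}, 2014. arXiv:1402.6779.
\bibitem[Badanidiyuru et al.(2018)]{BKS18} A.~Badanidiyuru, R.~Kleinberg, and A.~Slivkins. Bandits with knapsacks. \emph{J. ACM}, 65(3), 2018.
\bibitem[Bubeck and Sellke(2020)]{BS20} S.~Bubeck and M.~Sellke. First-order Bayesian regret analysis of Thompson sampling. \emph{ALT}, 2020.
\bibitem[Bubeck et al.(2015)]{BDKP15} S.~Bubeck, O.~Dekel, T.~Koren, and Y.~Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. \emph{COLT}, 2015.
\bibitem[Cesa-Bianchi et al.(1997)]{CFHHSW97} N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~P. Helmbold, R.~E. Schapire, and M.~K. Warmuth. How to use expert advice. \emph{J. ACM}, 44(3), 1997.
\bibitem[Chase et al.(2025)]{CIM25} Z.~Chase, S.~Ito, and I.~Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
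\bibitem[Chzhen et al.(2023)]{CGLS23} E.~Chzhen, C.~Giraud, Z.~Li, and G.~Stoltz. Small total-cost constraints in contextual bandits with knapsacks, with application to fairness. \emph{NeurIPS}, 2023.
\bibitem[Han et al.(2023)]{HZWXZ23} Y.~Han, J.~Zeng, Y.~Wang, Y.~Xiang, and J.~Zhang. Optimal contextual bandits with knapsacks under realizability via regression oracles. \emph{AISTATS}, 2023.
\bibitem[Hao et al.(2022)]{HLQ22} B.~Hao, T.~Lattimore, and C.~Qin. Contextual information-directed sampling. \emph{ICML}, 2022.
\bibitem[Immorlica et al.(2022)]{ISSS22} N.~Immorlica, K.~A. Sankararaman, R.~Schapire, and A.~Slivkins. Adversarial bandits with knapsacks. \emph{J. ACM}, 69(6), 2022.
\bibitem[Ito(2024)]{Ito24} S.~Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. \emph{NeurIPS}, 2024.
\bibitem[Kale(2014)]{Kale14} S.~Kale. Multiarmed bandits with limited expert advice. \emph{COLT}, 2014.
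\bibitem[Lattimore and Szepesv\'ari(2019)]{LS19} T.~Lattimore and C.~Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. \emph{COLT}, 2019.
\bibitem[Russo and Van Roy(2016)]{RVR16} D.~Russo and B.~Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 17, 2016.
\bibitem[Russo and Van Roy(2018)]{RVR18} D.~Russo and B.~Van Roy. Learning to optimize via information-directed sampling. \emph{Oper. Res.}, 66(1), 2018.
\bibitem[Sarkar and Sinha(2026)]{SS26} D.~Sarkar and A.~Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.
\bibitem[Slivkins et al.(2023)]{SSF23} A.~Slivkins, K.~A. Sankararaman, and D.~J. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. \emph{COLT}, 2023.
\bibitem[Xu and Zeevi(2023)]{XZ23} Y.~Xu and A.~Zeevi. Bayesian design principles for frequentist sequential learning. \emph{ICML}, 2023.
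\end{thebibliography}

\appendix
\section{From priors to the worst case: proof of Lemma~\ref{lm:minimax}}\label{app:minimax}

Group together the contexts on which every policy acts in the same way, and keep one representative of each group. There are at most $(K+1)^N$ groups, and $\LP$ is unchanged. Fix $h>0$ such that $1/h$ is an integer and $Th(1+1/b)\le1$. A \emph{grid instance} uses only the representatives, and only outcomes whose coordinates are multiples of $h$.

There are finitely many deterministic algorithms for grid instances, so their mixtures form a compact simplex. For each grid instance, the mixtures with $\Rew\ge F(\LP)$ form a closed subset. Any finitely many of these subsets intersect, by the hypothesis and von Neumann's minimax theorem. By compactness, one mixture lies in all of them.

On a general instance, feed this mixture the representatives, the rewards rounded down to the grid, and the consumptions rounded up. Play $\Null$ once the simulated process stops. The true process stops no earlier than the simulated one, and earns at least as much.

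The rounded instance is a grid instance. An optimal distribution for the original instance has per-round reward at least $\LP/T-h$ there, and consumption at most $b+h$. Mixing it with the null policy shows that the rounded instance has linear programming value at least $(\LP-Th)\,b/(b+h)\ge\LP-1$. Hence $\Rew\ge F(\LP-1)\ge F(\LP)-1$. \qed

\end{document}
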